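# THE EXACT DISTRIBUTION-FREE GUARANTEE FOR THE EMPIRICAL BLUP IN NESTED-ERROR MODELS

Claude

*Autonomous unpublished manuscript*

Small-area means are routinely predicted by an empirical best linear unbiased predictor, or EBLUP, in the expectation that it improves on the raw area means. We ask when that expectation is justified if nothing is known about the errors except that their variance is finite. For the nested-error model without covariates we give a complete answer. The EBLUP is never worse than the area means, whatever the area effects and the error distribution, if and only if the design is balanced and there are at least thirteen areas. With $n\ge13$ areas of equal size it always secures the fraction $5(n-13)/(5n-1)$ of the gain available to an oracle, and this fraction cannot be increased. A consequence is a finite-sample bound on mean-squared prediction error that is free of fourth moments. For unbalanced designs and covariates we give a modified predictor that is safe when there are enough areas.

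**1. Introduction.** The purpose of fitting a nested-error model to clustered data is usually to let each cluster borrow strength from the others. If the variance components are known, the best linear unbiased predictor (BLUP) achieves this for all error distributions. In practice the components are estimated from the same data, and the resulting predictor is nonlinear.

Hall and Maiti [6] showed that, for fixed but otherwise unspecified error distributions with finite moments, the mean-squared error of the EBLUP is $\psi_0+n^{-1}\psi_1+O(n^{-2})$. Here $\psi_0$ is the error of the BLUP, and $\psi_1$ depends on second and fourth moments. Their bootstrap estimates this quantity without the normality assumed by Prasad and Rao [12]. However, fourth moments can be arbitrarily large, and the remainder is not uniform in the distributions. So the expansion leaves open a basic question. For a given number of areas, how much harm can the unspecified distributions do? In particular, can they make borrowing strength worse than not borrowing it?

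In this article we answer the question exactly for the one-way model. In a balanced design the least favourable errors are rare, one-sided outliers. They can make the EBLUP worse than the area means if $n\le12$, and no error distribution can do so if $n\ge13$. In an unbalanced design, skewed errors can make it worse for every $n$.

Under normality, the balanced EBLUP is a positive-part James–Stein estimator [8], and Baranchik's [1] condition shows that seven areas always suffice. See also Peixoto and Harville [10]. Cellier, Fourdrinier and Robert [3] extended results of this type to spherically symmetric errors; Brandwein and Strawderman [2] review that theory. Independent errors, however, are spherically symmetric only if they are normal.

For other distributions, Shinozaki [13] obtained domination under conditions on the first four moments. Fathi, Goldstein, Reinert and Saumard [5] gave risk bounds whose constants depend on a Stein kernel or zero-bias transform of the error law. Xie, Kou and Brown [15] established asymptotic optimality in families with quadratic variance function. Ignatiadis, Saha, Sun and Muralidharan [7] used replicates to dispense with a known error law, obtaining regret bounds with distribution-dependent constants. None of these results gives a number of areas that suffices for all error distributions at once.

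Our method is to condition on the unordered errors, as in Pitman's [11] treatment of analysis of variance, and to bound the loss by a polynomial, as in the Chebyshev–Markov theory of moments [9]. The proof rests on a trade-off. Any departure from a single outlier makes the variance estimators noisier, but it also makes the worst alignment of errors and area effects less likely. Both effects are governed by one fourth-moment parameter, and the second always outweighs the first.

Two limitations should be noted. The exact results concern models without covariates. Also, our counterexamples hold the area effects fixed. The positive results remain true after averaging over independent area effects, but we do not determine whether a threshold below thirteen then suffices.

**2. Methodology.**

2.1. *Model.* We use the model of [6] with unit scale factors,

$$Y_{ij}=\mu+X_{ij}'\beta+U_i+V_{ij},\qquad 1\le i\le n,\quad 1\le j\le n_i, \tag{2.1}$$

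where $n\ge2$, each $n_i\ge2$, $X_{ij}$ is an $r$-vector and $N=\sum_i n_i$. The errors $V_{ij}$ are independent of the $U_i$'s, and have zero mean and finite variance $\sigma_V^2$. Unless we say that they are merely exchangeable, they are independent and identically distributed.

The target is $\Theta_i=\mu+\bar X_i'\beta+U_i$, where a bar with subscript $i$ denotes an average over area $i$. The direct estimator is $\bar Y_i=\Theta_i+\bar V_i$. Expectations are conditional on the $U_i$'s and $X_{ij}$'s, except in Corollary 1. Covariates are absent except in Section 2.5 and Theorem 3.

2.2. *Formulae for predictors.* The fitting-constants estimators [6, 14], with an intercept fitted, are

$$\hat\sigma_V^2=\frac{\sum_{i,j}(Y_{ij}-\bar Y_i)^2}{N-n},\qquad 
\hat\sigma_U^2=\max\left\{\frac{\sum_i n_i(\bar Y_i-\bar Y)^2-(n-1)\hat\sigma_V^2}{N-N^{-1}\sum_i n_i^2},\,0\right\},$$

where $\bar Y$ is the grand mean. The EBLUP is $\widehat\Theta_i=\hat\mu+\hat\rho_i(\bar Y_i-\hat\mu)$. Here $\hat\rho_i=\hat\sigma_U^2/(\hat\sigma_U^2+n_i^{-1}\hat\sigma_V^2)$, and $\hat\mu$ is the average of the $\bar Y_i$'s with weights $(\hat\sigma_U^2+n_i^{-1}\hat\sigma_V^2)^{-1}$. If all the data are equal we take $\widehat\Theta_i=\bar Y_i$.

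Call the design *balanced* if each $n_i=m$. In that case put $d=n-1$, and let $\theta$ and $w$ be the $n$-vectors obtained by centering $(\Theta_i)$ and $(\bar V_i)$. Define

$$t=\|\theta\|^2,\quad A=\|w\|^2,\quad R=\|\theta+w\|^2,\quad q=d\hat\sigma_V^2/m,\quad K=t+q-A .$$

Then $\widehat\Theta_i=\bar Y_i-g(\bar Y_i-\bar Y)$, where $g=\min(1,q/R)$, and $g=1$ if $R=0$. Since $2\langle w,\theta+w\rangle=R+A-t$, the total squared error of the EBLUP exceeds that of the area means by

$$D=g^2R-2g\langle w,\theta+w\rangle=gK-q. \tag{2.2}$$

The second equality is checked separately for $g=q/R$ and $g=1$.

2.3. *Gain and oracle gain.* In any design, the gain from borrowing strength is

$$G=\sum_{i=1}^n E\{(\bar Y_i-\Theta_i)^2-(\widehat\Theta_i-\Theta_i)^2\}.$$

In the balanced case $G=-E(D)$. Let $a$ equal $d/m$ times the sample variance, with divisor $N-1$, of all $N$ errors. Given the unordered errors, both $A$ and $q$ have mean $a$.

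An oracle who knows $a$ and $t$, and uses a fixed shrinkage factor $g_0$, has conditional gain $2g_0a-g_0^2(a+t)$. Maximizing over $g_0$ leads to the benchmark

$$G^*=E\{a^2/(a+t)\},$$

where $0/0=0$.

2.4. *The least favourable errors.* In a balanced design, suppose that one error, in a uniformly random position, exceeds the common value of the others by 1. Then $A=q=a=d/(nm^2)$.

Take $\Theta_1=-2/m$ and all other $\Theta_i=0$, so that $t=K=4a$. With probability $1/n$ the outlier falls in area 1. That area then appears close enough to the others to be pooled completely: $R=a$ and $g=1$. Otherwise $R=(5+4/d)a$. By (2.2),

$$E(D)=a\left\{\frac4n+\frac dn\cdot\frac{4}{5+4/d}-1\right\}=\frac{13-n}{5n-1}\,a ,$$

while the oracle gains $a/5$.

Now let the errors be independent, centered Bernoulli variables with parameter $p$. If there is no outlier, both gains vanish. Exactly one outlier occurs with probability $Np+O(p^2)$, and more than one with probability $O(p^2)$. Hence

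$$G/G^*\to e_n:=\frac{5(n-13)}{5n-1}\qquad\text{as } p\to0. \tag{2.3}$$

We shall show that, for $n\ge13$, nothing worse can happen.

2.5. *A predictor for general designs.* In unbalanced designs, skewness correlates $\hat\sigma_V^2$ with the area means by different amounts in different areas. The remedy is to treat leverage as an extra covariate.

Let $\Pi$ be the $N\times N$ residual projection from regression on the covariates and the area indicators. Let $\pi$ be the vector of its diagonal entries, and $\pi_0$ the least of them. Let $P$ project onto the vectors in $\mathbb R^N$ that are constant within areas and orthogonal to $\mathbf 1$, to each covariate and to $\pi$. Its rank $d_0$ is at least $n-r-2$. Define

$$\widetilde\Theta_i=\bar Y_i-\alpha\,\frac{\|\Pi Y\|^2}{\|\Pi Y\|^2+\|PY\|^2}\,(PY)_i , \tag{2.4}$$

where $(PY)_i$ is the value of $PY$ on area $i$, and $\alpha>0$.

**3. Numerical properties.** Table 1 lists $e_n$. It also gives the limiting ratio of the total mean-squared error of the EBLUP to that of the area means in the example of Section 2.4. This ratio is $1-(n-1)e_n/(5n)$. The entries come from these formulae, not from simulation, and do not depend on $m$.

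TABLE 1
*Performance of the EBLUP under rare outliers*

| $n$ | 6 | 8 | 12 | 13 | 20 | 60 | 100 |
|---|---|---|---|---|---|---|---|
| $e_n$ | −1.207 | −0.641 | −0.085 | 0 | 0.354 | 0.786 | 0.872 |
| Ratio | 1.201 | 1.112 | 1.016 | 1 | 0.933 | 0.845 | 0.827 |

For illustration take $n=60$, $m=3$ and $\sigma_U^2=\sigma_V^2=1$, as in the simulations of [6] but without the covariate. The area mean has mean-squared error $0.333$ and the BLUP has $0.250$. By Corollary 1 below, the EBLUP has mean-squared error at most $0.269$ for every pair of distributions with these variances.

**4. Theoretical properties.**

4.1. *Main results.*

THEOREM 1. *Assume that the design is balanced, $n\ge13$, and the errors are exchangeable with finite variance. Then, for all values of the $U_i$'s,*

$$G\ \ge\ \frac{5(n-13)}{5n-1}\,G^*. \tag{4.1}$$

*The constant cannot be increased, even for independent two-point errors. If the errors are independent and identically distributed with $\sigma_V>0$, then $G>0$.*

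THEOREM 2. *The inequality $G\ge0$ holds for all values of the $U_i$'s, and all error distributions with zero mean and finite variance, if and only if the design is balanced and $n\ge13$.*

COROLLARY 1. *In the setting of Theorem 1, let the errors be independent and identically distributed with $\sigma_V>0$. Let the $U_i$'s be independent and identically distributed with variance $\sigma_U^2$. Put $v=\sigma_V^2/m$ and $\psi_0=v\sigma_U^2/(v+\sigma_U^2)$. Then the unconditional mean-squared error in each area satisfies*

$$\mathrm{MSE}_i\le v-\frac{n-1}{n}\,e_n\,\frac{v^2}{v+\sigma_U^2}\le\psi_0+\frac{13.8}{n}\,\frac{v^2}{v+\sigma_U^2}.$$

Thus the cost of estimating the parameters is at most a constant multiple of $n^{-1}$, even when fourth moments are infinite. The corollary follows from (4.1) by symmetry among the areas and Jensen's inequality, since $a^2/(a+t)$ is jointly convex, $E(a)=dv$ and $E(t)=d\sigma_U^2$.

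THEOREM 3. *In model (2.1), with any covariates and area sizes, let the errors be exchangeable with finite variance and not almost surely all equal. Suppose that*

$$\gamma:=\pi_0d_0N^{-1}-3(N-1)^{-1/2}-13(N-1)^{-1}>0$$

*and $0<\alpha<\gamma/3$. Then $\sum_i n_iE(\widetilde\Theta_i-\Theta_i)^2<\sum_i n_iE(\bar Y_i-\Theta_i)^2$ for all $\mu$, $\beta$ and $U_1,\dots,U_n$.*

If $r$ and the $n_i$'s are bounded and the leverages due to the covariates tend uniformly to zero, then $\pi_0\ge\frac12-o(1)$, and $\gamma>0$ for all large $n$. The constants in Theorem 3 are not sharp.

4.2. *Averages over permutations.* Let $\mathcal S_N$ be the unit sphere in $\{x\in\mathbb R^N:\sum_k x_k=0\}$. Let $x^0\in\mathcal S_N$ be the single-outlier vector, proportional to $(N-1,-1,\dots,-1)$. For a polynomial $f$, write $\bar f(x)$ for its average over permutations of $x$, and $f^\circ$ for its average over $\mathcal S_N$.

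LEMMA 1. *Let $N\ge4$ and $x\in\mathcal S_N$. There is a number $\omega=\omega_N(x)$, with*

$$0\le\omega\le\frac{(N-2)(N+1)}{N(N-3)}, \tag{4.2}$$

*such that $\bar f(x)=(1-\omega)\bar f(x^0)+\omega f^\circ$ for every homogeneous quartic $f$. If $f$ is a homogeneous cubic and $\bar f(x^0)=0$, then $\bar f(x)=0$.*

PROOF. On $\mathcal S_N$, a symmetric homogeneous cubic is a multiple of $\sum x_k^3$, which is nonzero at $x^0$. A symmetric homogeneous quartic is an affine function of $p_4=\sum x_k^4$. So we may take $\omega=\{p_4(x^0)-p_4(x)\}/\{p_4(x^0)-p_4^\circ\}$, where

$$p_4(x^0)=\frac{N^2-3N+3}{N(N-1)},\qquad p_4^\circ=\frac{3(N-1)}{N(N+1)}.$$

The upper bound follows from $p_4\ge1/N$.

The lower bound is the known bound on sample kurtosis [4]. To see it here, consider the squared length of the projection of $x$ onto the span of $(\cos 2\pi k/N)_k$ and $(\sin2\pi k/N)_k$. Its permutation mean is the same for all $x$. It is constant over permutations of $x^0$, but not over $\mathcal S_N$. Its permutation variance is therefore a positive multiple of $\omega$. ∎

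4.3. *Reduction of Theorem 1.* By exchangeability we may assume that the errors are a uniformly random permutation of a fixed vector. We may center that vector, since this does not change $D$. If it is then zero, both gains vanish. Otherwise rescale so that $a=1$, and let $\omega$ correspond to its direction. Put

$$\epsilon=\frac1d,\quad \kappa=\frac{64}{5d+4},\quad c=\frac d{N-n},\quad T=t+1,\quad B=\frac1T,\quad M=t+A,$$

and write $\xi=A-1$ and $\tau=E(\xi^2)$. Note that $\epsilon\le\frac1{12}$, $12\epsilon\le\kappa\le1$, $0<c<1$ and $e_n=1-\kappa$.

The total sum of squares of the errors is fixed, so $q=1-c\xi$, and $E(\xi)=0$. By (2.2), it suffices to prove that

$$T\,E(gK)\le t+\kappa. \tag{4.3}$$

For a single outlier, $A\equiv1$. On the sphere, $A$ is a multiple of a beta variable, with second moment $\Sigma=(d+2)(N-1)/\{d(N+1)\}$. Lemma 1 gives $\tau=\omega(\Sigma-1)$. Using (4.2), $N\ge26$ and $N-2\ge2d$, we obtain

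$$(1+c)\tau=\frac{2\omega\Sigma}{d+2}\le2.007\,\epsilon,\qquad 
(\omega-1)_+\le\frac{2\omega(N-1)}{(N-2)(N+1)}\le\frac{(1+c)\tau}2. \tag{4.4}$$

Let $E'$ denote averaging over reassignments of the $n$ groups of errors to the areas. This leaves $A$, $q$ and $K$ unchanged. If $tA>0$, put $u=-\langle\theta,w\rangle/(tA)^{1/2}$. Then

$$R=M-2(tA)^{1/2}u,\qquad |u|\le1,\qquad E'u=0,\qquad E'u^2=\epsilon .$$

Define $\bar g=\min(1,q/M)$,

$$\Delta=K(E'g-\bar g),\qquad J=T(\bar gK-q-B^2M+2BA).$$

Then $T\,E(gK)=t+E(J+T\Delta)$, so (4.3) is equivalent to

$$E(J+T\Delta)\le\kappa. \tag{4.5}$$

If $tA=0$ then $\Delta=0$. Direct calculation gives

$$J=\begin{cases}(T/M)\{(1+c)^2-(1-B)^2\}\xi^2,& q\le M,\\ t\{t-(1-B)\xi\},& q>M.\end{cases} \tag{4.6}$$

For the first case, note that $J=(T/M)(q-BM)(q+BM-2A)$.

Next we measure how far the law of $u$ is from that in Section 2.4, which has mass $1/n$ at $1$ and mass $d/n$ at $-\epsilon$. Define

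$$\phi(u)=\frac{(1-u)(u+1-2\epsilon)}{(1-\epsilon)^2}=1-\Big(\frac{u-\epsilon}{1-\epsilon}\Big)^2,\qquad 
\delta=\frac1nE'\{(1+du)^2\phi(u)\},$$

and put $\delta=0$ if $A=0$.

LEMMA 2. *If $t>0$, then $0\le\delta\le1$ and*

$$E(A^2\delta)\ge\frac12\left\{\frac{d(d-2)}{d-1}-1\right\}(1+c)\tau. \tag{4.7}$$

PROOF. Since $\phi\le1$ and $E'(1+du)^2=n$, we have $\delta\le1$.

The quartic $(1+du)^2\phi(u)$ has no cubic term, and it vanishes at $1$ and $-\epsilon$. The two-point law above has the same first two moments as $u$, and has fourth moment $\ell_1=(1+\epsilon^3)/n$. Hence

$$\delta=\frac{d^4}{n(d-1)^2}\,(\ell_1-E'u^4). \tag{4.8}$$

If the direction of $w$ were uniform on $\mathcal S_n$, the fourth moment of $u$ would be $\ell_0=3/\{d(d+2)\}$. Then (4.8) would equal $\delta_0=d(d-2)/\{(d-1)(d+2)\}$.

Applying Lemma 1 in dimension $n$, first to $w$ and then to $\theta$, gives

$$E'u^4=\ell_0+(1-\omega')(1-\omega'')(\ell_1-\ell_0)$$

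with $\omega',\omega''\in[0,2]$. Thus $E'u^4\le\ell_1$, and $\delta\ge0$.

By (4.8), $A^2\delta$ is a homogeneous quartic in the $N$ errors. It lies in $[0,1]$ for a single outlier, and has spherical mean $\Sigma\delta_0$. Lemma 1 gives $E(A^2\delta)\ge\omega\Sigma\delta_0-(\omega-1)_+$. Now (4.7) follows from (4.4). ∎

4.4. *Bounds for $\Delta$.* Define

$$\lambda=1-\frac3{4(5+4\epsilon)},\qquad L=\frac{16}{5+4\epsilon}\{\lambda q+(1-\lambda)A\},$$

$$b=\begin{cases}\frac{11}6A-\frac{29}{20}(A-q),&q<A,\\[2pt] \frac43A,&q\ge A.\end{cases}$$

Then $\lambda\ge\frac{17}{20}$, and

$$\begin{aligned}
L&\ge3q+\tfrac{27}{64}(A-q)\quad\text{and}\quad b\le\tfrac{11}{12}(L-q)&&\text{if } q<A,\\
L&\ge3A+\tfrac52(q-A)&&\text{if } q\ge A .
\end{aligned} \tag{4.9}$$

In particular $L-b\ge q$.

In the next lemma $A=1$, and $t=z^2$, $q=k^2$ and $u\in[-1,1]$ are free variables, with $z>0$ and $k\ge0$. Put $R_0=z^2+2\epsilon z+1$ and $\chi(z)=z^2/R_0$. The function $\chi$ is increasing and less than 1, and $\chi(2)\ge\frac34$.

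LEMMA 3. *If $K\ge0$, then $H:=\chi(z)gK\le L-b\,\phi(u)$.*

PROOF. On $[-1,0]$ both $H$ and $\phi$ are nondecreasing in $u$, so we may assume $u\ge0$. Write $\rho=1-u^2$. We use

$$\phi(u)\le\tfrac{12}{11}\rho,\qquad \phi(u)\le\tfrac{12}{11}\,\frac{1-u}{1-2u/3}. \tag{4.10}$$

The first bound holds because $u+1-2\epsilon\le(1-\epsilon)(1+u)$. The second holds because

$$(u+1-2\epsilon)(1-2u/3)\le(5-4\epsilon)^2/24\le\tfrac{12}{11}(1-\epsilon)^2 .$$

We also use

$$\chi(1+k)\,(2q+2k)\le L. \tag{4.11}$$

With $\zeta=1+\epsilon$, this follows on clearing denominators from the identity

$$\begin{aligned}
&2\{(1+16\zeta)k^2+3\}(k^2+2\zeta k+2\zeta)-(1+4\zeta)^2k(1+k)^3\\
&\qquad=(k-1)^2\{(1+24\zeta-16\zeta^2)k^2+(28\zeta-16\zeta^2-1)k+12\zeta\}.
\end{aligned}$$

The three coefficients in the last braces are positive for $1\le\zeta\le\frac{13}{12}$.

*Case 1: $z\le1+k$.* By (2.2), $gK-q=g^2R+2gu(z-u)-2g\rho$. Now $gR\le q$, $z-u\le R^{1/2}$ and $2ug^{1/2}\le u^2+g$. Hence

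$$gK\le q+g(q+k-2\rho)+ku^2 .$$

If $k<1$, then $q+k-2\rho\le(q+k)u^2$, so $gK\le(2q+2k)u^2+q\rho$. By (4.11), $H\le L-(L-q)\rho$.

If $k\ge1$, then $q+k\ge2\rho$, so $gK\le2q+2k-3\rho$. By (4.11), $H\le L-\frac94\rho$.

In both cases (4.9) and (4.10) give the result.

*Case 2: $z>1+k$.* Now $g=q/R$, and we may assume $q>0$. At $u=1$, $H$ equals $\chi(z)qK/(z-1)^2$. Since $K\ge z^2-1$, its logarithmic derivative in $z$ is at most

$$\frac{2(1+\epsilon z)}{zR_0}-\frac2{z^2-1}.$$

This is negative, because $z^2+\epsilon z^3\le z^3+z$. Comparing with $z=1+k$ and using (4.11), we get $H\le L$ at $u=1$.

At $u=0$ we have $H\le qK/M\le H_0:=\max(q,2q-1)$. As $1/H$ is affine in $u$,

$$L-H\ge\frac{(1-u)(L-H_0)}{1-u+uH_0/L}. \tag{4.12}$$

If $q<1$, then $H_0=q\le L/3$. The result follows from (4.9) and the second part of (4.10).

If $q=1+s\ge1$, then $H_0=1+2s$ and $L\ge3+\frac52s$. The right-hand side of (4.12) increases with $L$, so it is at least

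$$\frac{(1-u)(6+\frac{13}2s)}{3-2u+\frac12s(5-u)}\ \ge\ \rho\,\frac{6+\frac{13}2s}{\frac{25}8+4s}\ \ge\ \tfrac{16}{11}\rho\ \ge\ \tfrac43\phi(u).\qquad ∎$$

LEMMA 4. *We have $\Delta\le K_+/n+\epsilon q/4$. If $t>0$, we also have $\Delta\le4\epsilon(A/M)(L-b\delta)$.*

PROOF. Both bounds are nonnegative. So we may assume $tA>0$, $K\ne0$ and $q<M$, since otherwise $\Delta\le0$. By homogeneity take $A=1$.

Suppose $K<0$. Jensen's inequality gives $E'g\ge q/\{M+E'(q-R)_+\}$. Moreover, $(q-R)_+\le(M-R)^2/\{4(M-q)\}$ and $-K\le M-q$. Hence $\Delta\le\epsilon qt/M^2$. This implies both bounds, as $t/M^2\le\frac14$ and $L-b\delta\ge q$.

Suppose $K>0$. Since $gR\le q$ and $R\le2R_0$,

$$R_0^2\,g\le q(2R_0-R)+(R_0-R)^2g .$$

Here $R_0-R=2\epsilon z(1+du)$. Averaging gives

$$E'g-\bar g\le\frac{4\epsilon^2z^2}{R_0^2}\left[E'\{(1+du)^2g\}-\bar g\right].$$

Now $\bar g\ge g(z-1)^2/M$ for every $u$, $E'(1+du)^2=n$, and $nM-(z-1)^2=dR_0$. Therefore

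$$\Delta\le\frac{4\epsilon}{nM}\,E'\{(1+du)^2H\}.$$

Lemma 3 yields the second bound. For the first, use $H\le\chi(z) K$ and $MR_0\ge4z^2(1+\epsilon)$. ∎

4.5. *Completion of the proof of Theorem 1.* We verify (4.5).

*Case 1: $t\le2$.* If $q\le M$, then $(1+c)M\ge cM+q=T(c+B)$. If $q>M$, then $t<-(1+c)\xi$. In either event (4.6) gives

$$J\le(1+c)(2+c-B)\xi^2 .$$

As $B\ge\frac13$, (4.4) implies $E(J)\le5.36\,\epsilon$. Also $K=t-(1+c)\xi$, so

$$E(K_+)\le\tfrac12\big[t+\{t^2+(1+c)^2\tau\}^{1/2}\big]\le2.05 .$$

By Lemma 4, $T\le3$ and $d\ge12$,

$$E(J+T\Delta)\le\frac{6.11}d+\frac{6.15}{d+1}\le\frac{6.52+6.15}{d+0.8}<\frac{12.8}{d+0.8}=\kappa .$$

*Case 2: $t>2$.* Now $B<\frac13$ and $q<2<M$. Put $h=AT/M$. By Lemma 4, $0\le\delta\le1$ and $4\epsilon\le\kappa/3$,

$$T\Delta\le\kappa h\{\lambda q+(1-\lambda)A\}+\tfrac13\kappa\left(\tfrac43A^2-hb\right)_+-\tfrac{16}3\epsilon A^2\delta .$$

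Using $M=T+\xi$ we have, for a nonrandom $C$,

$$h\{\lambda q+(1-\lambda)A\}=1+C\xi+(T/M)\{(1-B)^2-\lambda(1+c)(1-B)\}\xi^2 .$$

Adding (4.6) and taking expectations,

$$E(J+T\Delta)\le\kappa+(1+c)E\big[\xi^2\{(1-\kappa)I_0+\kappa I_1\}\big]-\tfrac{16}3\epsilon E(A^2\delta), \tag{4.13}$$

where

$$I_0=\frac TM\Big\{1+c-\frac{(1-B)^2}{1+c}\Big\},\qquad 
I_1=\frac TM\{1+c-\lambda(1-B)\}+\frac{(\frac43A^2-hb)_+}{3(1+c)\xi^2}.$$

For $\xi\le0$ we have $b=\frac43A$ and $h\ge A$, so the positive part vanishes and the last term is taken to be zero. We claim that

$$I_0\le\tfrac83,\qquad I_1\le\tfrac{11}5. \tag{4.14}$$

Since $T/M\le1/(1-B)$, we have $I_0\le2/(1-B)-\frac12(1-B)\le\frac83$. Similarly $I_1\le3-\frac{17}{20}<\frac{11}5$ when $\xi\le0$.

For $\xi>0$ put $y=1+B\xi$ and $x=1+\xi^{-1}$. Then

$$yI_1=1+c-\lambda(1-B)+\left\{\frac{x^2(8y-11)}{18(1+c)}+\frac{29x}{60}\right\}_+ .$$

The terms outside the braces total at most $\frac{43}{30}$, so we may assume that the quantity in braces is positive.

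If $8y\ge11$, then $\xi\ge\frac98$ and $x<2$. Hence

$$yI_1\le\tfrac{43}{30}+\tfrac29(8y-11)+\tfrac{29}{30}<\tfrac{11}5y .$$

If $8y<11$, the expression increases with $c$. It is then enough to show that

$$2-\tfrac{17}{20}(1-B)+\tfrac1{36}x^2(8y-11)+\tfrac{29}{60}x\le\tfrac{11}5y$$

for all $\xi>0$. Both sides are affine in $B$, so we check $B=0$ and $B=\frac13$. At $B=0$ the left-hand side is

$$\tfrac{23}{20}-\tfrac1{12}x^2+\tfrac{29}{60}x<1.86 .$$

At $B=\frac13$ the right-hand side minus the left, multiplied by $540\xi^2$, is

$$356\xi^3+118\xi^2-211\xi+45\ \ge\ 356\,\xi\big(\xi-\tfrac13\big)^2+(355\xi^2-251\xi+45).$$

This is positive, since $251^2<4\cdot355\cdot45$. This proves (4.14).

Finally, $(d-1)^{-1}+d^{-1}\le\frac{23}{11}\epsilon\le\frac{23}{132}\kappa$. So (4.7) gives

$$\tfrac{16}3\epsilon E(A^2\delta)\ge\tfrac83\big(1-\tfrac{23}{132}\kappa\big)(1+c)\tau=\big\{\tfrac83(1-\kappa)+\tfrac{218}{99}\kappa\big\}(1+c)\tau .$$

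Since $\frac{218}{99}>\frac{11}5$, (4.13) and (4.14) imply (4.5), and hence (4.1). Sharpness follows from (2.3).

In both cases (4.5) is strict when $\tau>0$. For independent nondegenerate errors there is positive probability that two errors lie near one support point and the rest near another. Then $A$ depends on whether those two share an area, so $\tau>0$. Thus $G>0$, including when $n=13$. ∎

4.6. *Proof of Theorem 2.* Theorem 1 and (2.3) settle the balanced case. Suppose the design is unbalanced. Take bounded errors with $E(V_{ij}^3)>0$, and put $f_i=(n_i-1)/n_i^2$. These numbers are not all equal, because $(x-1)/x^2$ is strictly decreasing for $x\ge2$. Let $\bar f$ be their unweighted mean.

Set $\Theta_i=-sf_i$ and let $s\to\infty$. The estimator $\hat\sigma_V^2$ is bounded and does not depend on $s$. Uniformly in the errors, $\hat\sigma_U^2=Cs^2+O(s)$ for some $C>0$, and $\hat\mu=-s\bar f+O(1)$. Hence

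$$\widehat\Theta_i-\bar Y_i=\frac{\hat\sigma_V^2(f_i-\bar f)}{Csn_i}+O(s^{-2}).$$

Since $E(\hat\sigma_V^2\bar V_i)=(n_i-1)E(V_{ij}^3)/\{n_i(N-n)\}$,

$$G=-\frac{2E(V_{ij}^3)}{Cs(N-n)}\sum_{i=1}^n(f_i-\bar f)^2+O(s^{-2}),$$

which is negative for large $s$. ∎

4.7. *Proof of Theorem 3.* As before, we may take the error vector $V$ to be a random permutation of a fixed element of $\mathcal S_N$. In this proof put

$$\theta=P(Y-V),\quad t=\|\theta\|^2,\quad T=1+t,\quad x=\langle\theta,V\rangle,$$

$$A=\|PV\|^2,\quad Q=\|\Pi V\|^2,\quad R=t+A+2x,\quad g=Q/(Q+R),$$

with $0/0=0$. The excess weighted loss of (2.4) is $D=\alpha^2g^2R-2\alpha g(A+x)$.

Since $Q+A\le1$, we have $Q+R\le2T$ and

$$g^2R\le g\le\{1+(t^{1/2}-1)_+^2\}^{-1}\le3/T .$$

Because $\theta$ is orthogonal to $\pi$, the cubic $Qx$ has permutation mean zero at $x^0$. Lemma 1 then gives $E(Qx)=0$. Also $E(x^2)=t/(N-1)$ and $Tg=Q+g(1-Q-A-2x)$. Therefore

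$$T\,E(gx)\ge-\frac3T\{E|x|+2E(x^2)\}\ge-\tfrac32(N-1)^{-1/2}-6(N-1)^{-1}.$$

The quartic $QA$ lies in $[0,\frac14]$. Its permutation mean at $x^0$ is $N(N-1)^{-2}\sum_k\pi_kP_{kk}$, and its spherical mean is $d_0\operatorname{tr}(\Pi)/(N^2-1)$. Each is at least $\pi_0d_0/N$.

The condition $\gamma>0$ forces $N\ge5$, so $\omega-1\le4/(N-1)$ by (4.2). Lemma 1 now gives $E(QA)\ge\pi_0d_0/N-(N-1)^{-1}$. Using $gA\ge QA/(2T)$ and combining these bounds,

$$T\,E(D)\le3\alpha^2-\alpha\gamma<0 .\qquad ∎$$
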